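# A SHORT PROOF OF CONVERGENCE OF THE DOUGLAS-RACHFORD ALGORITHM WITH RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Wang and F. Wang proved weak convergence of a Mann-type, and strong convergence of a Halpern-type, Douglas-Rachford algorithm with relative errors, for two maximally monotone operators on a real Hilbert space whose sum has a zero. We give short, self-contained proofs of their theorems, with the same conditions on the iteration parameters and weaker conditions on the errors. The delicate step, weak convergence of the shadow sequence, is reduced to one chain of inequalities for two nonexpansive maps. This step uses no product space, no closedness theorem for monotone operators, and no subsequences. The same chain yields the demiclosedness needed in the rest of the argument.

**Keywords.** Douglas-Rachford algorithm; Nonexpansive map; Relative error; Shadow sequence; Strong convergence; Weak convergence.

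## 1. Introduction

Let $H$ be a real Hilbert space, and let $A,B:H\to 2^H$ be maximally monotone. We consider the inclusion
$$0\in (A+B)x, \tag{1.1}$$
and suppose throughout that it has a solution. For $\gamma>0$, write $J_{\gamma A}=(I+\gamma A)^{-1}$. The Douglas-Rachford algorithm (DRA), which goes back to [8], iterates the operator
$$T=J_{\gamma A}(2J_{\gamma B}-I)+I-J_{\gamma B}.$$
Solutions of (1.1) are approximated by the *shadows* $J_{\gamma B}x_n$ of the iterates $x_n$.

In 1979, Lions and Mercier [12] showed that $\{x_n\}$ converges weakly to a fixed point of $T$. Relaxation and summable errors were added by Eckstein and Bertsekas [9] in 1992 and by Combettes [6] in 2004. Since resolvents need not be weakly continuous, convergence of the shadows does not follow directly.

In 2011, Svaiter [17] proved that the shadows converge weakly. Simpler or alternative proofs were later given by Bauschke [2], Bauschke and Moursi [3], and Svaiter [18]; see also [7, Section 6.2]. These proofs extract weakly convergent subsequences of the shadows and identify their limits through a closedness property of monotone operators in a product space.

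In 2022, Wang and Wang [20] studied Mann and Halpern versions of the DRA whose errors $e_n$ satisfy
$$\|e_n\|\le \eta_n\|T(x_n+e_n)-x_n\|. \tag{1.2}$$
For the Mann version they proved weak convergence of the iterates and the shadows when $\sum\eta_n<\infty$ [20, Theorem 3.2]. For the Halpern version, with anchoring parameters $\lambda_n$, they proved strong convergence when $\sum\eta_n^2<\infty$ or $\eta_n^2/\lambda_n\to0$ [20, Theorems 4.3 and 4.4]. Criteria like (1.2) come from the proximal point algorithm. There Rockafellar [16] used summable tolerances, Han and He [10] used square-summable ones, and Tian and Wang [19] treated a Halpern version.

This paper gives simpler proofs of all three theorems of [20]. The main tool is Lemma 3.1:

> If $P,Q:H\to H$ are nonexpansive, $x_n\rightharpoonup x$, and $QPx_n-x_n\to0$, then $Px_n\rightharpoonup Px$.

Its proof is a direct comparison of distances. One choice of $(P,Q)$ gives demiclosedness, and another gives convergence of the shadows. Section 3 deduces the weak convergence theorem, for which $\sum\eta_n^2<\infty$ turns out to suffice. Section 4 obtains both strong convergence theorems from one argument, without first proving that the iterates are bounded. Section 5 treats convex feasibility. Apart from basic Hilbert space theory, the only result used without proof is Minty's theorem.

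## 2. Preliminaries

A map $P:H\to H$ is *nonexpansive* if $\|Px-Px'\|\le\|x-x'\|$ for all $x,x'\in H$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

Minty's theorem [13] states that the resolvent of a maximally monotone operator is single-valued and defined on all of $H$. The *reflected resolvent* $R_{\gamma A}=2J_{\gamma A}-I$ sends $y+a$ to $y-a$ whenever $a\in\gamma Ay$. It is nonexpansive because, for $a\in\gamma Ay$ and $a'\in\gamma Ay'$,
$$\|(y+a)-(y'+a')\|^2-\|(y-a)-(y'-a')\|^2=4\langle y-y',a-a'\rangle\ge0.$$
Hence $J_{\gamma A}=\frac12(I+R_{\gamma A})$ is nonexpansive too, and the same holds for $B$.

Put $S=I-T$ and $\Omega=\operatorname{Fix}T$. Then
$$T=\tfrac12(I+R_{\gamma A}R_{\gamma B}),\qquad S=\tfrac12(I-R_{\gamma A}R_{\gamma B})=J_{\gamma B}-J_{\gamma A}R_{\gamma B},$$
and the parallelogram law gives
$$\|Tx-Tx'\|^2+\|Sx-Sx'\|^2\le\|x-x'\|^2. \tag{2.1}$$
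In particular, $T$ and $S$ are nonexpansive.

The equations $y=J_{\gamma B}x$ and $y=J_{\gamma A}(2y-x)$ mean that $x-y\in\gamma By$ and $y-x\in\gamma Ay$. Therefore
$$\operatorname{zer}(A+B)=J_{\gamma B}(\Omega), \tag{2.2}$$
and $\Omega\ne\emptyset$. As the fixed point set of a nonexpansive map on $H$, the set $\Omega$ is closed and convex, so the metric projection $P_\Omega$ is defined.

The following fact is classical (cf. [15]).

**Lemma 2.1.** *Let $s_n,\sigma_n,c_n\ge0$ satisfy $s_{n+1}\le(1+\sigma_n)s_n-c_n$ and $\sum\sigma_n<\infty$. Then $\{s_n\}$ converges and $\sum c_n<\infty$.*

*Proof.* The products $\pi_n=\prod_{k<n}(1+\sigma_k)$ increase to a finite limit, and $s_{n+1}/\pi_{n+1}\le s_n/\pi_n-c_n/\pi_{n+1}$. So $\{s_n/\pi_n\}$ is nonincreasing, and telescoping gives $\sum c_n/\pi_{n+1}\le s_0$. $\square$

## 3. The Weak Convergence

We begin with the main lemma.

**Lemma 3.1.** *Let $P,Q:H\to H$ be nonexpansive. If $x_n\rightharpoonup x$ and $QPx_n-x_n\to0$, then $Px_n\rightharpoonup Px$.*

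*Proof.* For each fixed $w\in H$, weak convergence gives $\|x_n-w\|^2=\|x_n-x\|^2+\|x-w\|^2+o(1)$. Also, $\{x_n\}$ is bounded. Hence, for each fixed $v\in H$,
$$\begin{aligned}
\|Px_n-Px\|^2\le\|x_n-x\|^2&\le\|x_n-Qv\|^2+o(1)\\
&=\|QPx_n-Qv\|^2+o(1)\le\|Px_n-v\|^2+o(1).
\end{aligned} \tag{3.1}$$
Take $v=Px+th$, with $h\in H$ and $t>0$, and expand the last square. This gives
$$\limsup_{n\to\infty}\,\langle Px_n-Px,h\rangle\le \tfrac t2\|h\|^2.$$
Let $t\downarrow0$, and apply the result to $h$ and to $-h$. $\square$

**Corollary 3.2.** *If $x_n\rightharpoonup x$ and $Sx_n\to0$, then $x\in\Omega$ and $J_{\gamma B}x_n\rightharpoonup J_{\gamma B}x$.*

*Proof.* Lemma 3.1 with $(P,Q)=(T,I)$ gives $Tx_n\rightharpoonup Tx$. Since also $Tx_n=x_n-Sx_n\rightharpoonup x$, we get $Tx=x$.

Next, $R_{\gamma A}R_{\gamma B}x_n-x_n=-2Sx_n\to0$. Lemma 3.1 with $(P,Q)=(R_{\gamma B},R_{\gamma A})$ gives $R_{\gamma B}x_n\rightharpoonup R_{\gamma B}x$, and $J_{\gamma B}=\frac12(I+R_{\gamma B})$. $\square$

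The errors are handled by the next estimate. It is a variant of [20, Lemma 3.1], written in terms of the exact residual $Sx$.

**Lemma 3.3.** *Let $x,e\in H$ and $\tilde x=T(x+e)$. Suppose that $\|e\|\le\eta\|\tilde x-x\|$ with $0\le\eta\le\frac12$. Then*
$$\|\tilde x-x\|\le2\|Sx\|,\qquad \|e\|\le2\eta\|Sx\|, \tag{3.2}$$
*and, for every $p\in\Omega$,*
$$\|\tilde x-p\|^2\le(1+8\eta^2)\|x-p\|^2-\tfrac12\|Sx\|^2. \tag{3.3}$$

*Proof.* Since $\|\tilde x-Tx\|\le\|e\|$, we have $\|\tilde x-x\|\le\|Sx\|+\frac12\|\tilde x-x\|$, which gives (3.2). By the Cauchy-Schwarz inequality in $\mathbb R^2$,
$$\|\tilde x-p\|^2\le\big(\|Tx-p\|+2\eta\|Sx\|\big)^2\le(1+8\eta^2)\big(\|Tx-p\|^2+\tfrac12\|Sx\|^2\big).$$
By (2.1), the last factor is at most $\|x-p\|^2-\frac12\|Sx\|^2$. $\square$

The Mann iteration of the DRA starts from $x_0\in H$ and reads
$$\begin{cases}
y_n=J_{\gamma B}(x_n+e_n),\\
z_n=J_{\gamma A}(2y_n-x_n-e_n),\\
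x_{n+1}=x_n+\alpha_n(z_n-y_n+e_n).
\end{cases} \tag{3.4}$$

**Theorem 3.4.** *Let $A,B$ be maximally monotone with $\operatorname{zer}(A+B)\neq\emptyset$, and let $\gamma>0$. Let $\alpha_n\in[0,1]$ satisfy $\sum\alpha_n=\infty$. Suppose that (3.4) and (1.2) hold, where $\eta_n\ge0$ and*
$$\eta_n\le\tfrac12\ \text{ for all large } n,\qquad \sum_{n=0}^\infty\alpha_n\eta_n^2<\infty. \tag{3.5}$$
*Then there is $x\in\Omega$, so that $J_{\gamma B}x$ solves (1.1), for which:*

(i) $x_n\rightharpoonup x$;

(ii) $y_n-z_n\to0$;

(iii) $y_n\rightharpoonup J_{\gamma B}x$;

(iv) $z_n\rightharpoonup J_{\gamma B}x$.

*Proof.* After discarding finitely many terms, we may assume that $\eta_n\le\frac12$ for all $n$. Put $\tilde x_n=T(x_n+e_n)$ and $r_n=\|Sx_n\|$. Then $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\tilde x_n$. For $p\in\Omega$, convexity of $\|\cdot\|^2$ and (3.3) give
$$\|x_{n+1}-p\|^2\le(1+8\alpha_n\eta_n^2)\|x_n-p\|^2-\tfrac12\alpha_nr_n^2.$$
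By Lemma 2.1, $\|x_n-p\|$ converges and $\sum\alpha_nr_n^2<\infty$. In particular, $\liminf r_n=0$.

Since $S$ is nonexpansive, (3.2) gives $r_{n+1}\le r_n+\alpha_n\|\tilde x_n-x_n\|\le(1+2\alpha_n)r_n$. Thus $r_{n+1}^2\le r_n^2+8\alpha_nr_n^2$, and
$$\sup_{m\ge n}r_m^2\le r_n^2+8\sum_{k\ge n}\alpha_kr_k^2.$$
The right side has lower limit $0$. Hence $r_n\to0$, and $e_n\to0$ by (3.2).

(i) The sequence $\{x_n\}$ is bounded, and its weak sequential cluster points lie in $\Omega$ by Corollary 3.2. If $p,q$ are two of them, then
$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$
converges. So $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. Therefore $x_n\rightharpoonup x$ for some $x\in\Omega$, and $J_{\gamma B}x$ solves (1.1) by (2.2).

(ii) We have $\|y_n-z_n\|=\|S(x_n+e_n)\|\le r_n+\|e_n\|\to0$.

(iii) Apply Corollary 3.2 to the sequence $x_n+e_n\rightharpoonup x$.

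(iv) This follows from (ii) and (iii). $\square$

**Remark 3.5.** Theorem 3.4 contains [20, Theorem 3.2]. For $\alpha_n\in[0,1]$, the hypothesis $\sum\alpha_n(\frac32-\alpha_n)=\infty$ used there is equivalent to $\sum\alpha_n=\infty$, and $\sum\eta_n<\infty$ implies (3.5). Condition (3.5) is strictly weaker, as $\eta_n=1/(n+1)$ shows.

**Remark 3.6.** The closest earlier result to Lemma 3.1 is Bauschke's multi-operator demiclosedness principle [2, Theorem 3.2], from which the lemma can be deduced by passing to subsequences. That principle is proved in a product space, using Brézis's closedness lemma for maximally monotone operators and two orthogonal affine subspaces. Our contribution is the direct proof (3.1), which we have not found in the literature. It replaces this machinery, as well as the primal-dual Fejér estimate and closedness lemma of [18], and Lemmas 2.2 and 2.5 of [20].

Several ingredients are classical. The first identity in the proof of Lemma 3.1 and the uniqueness argument in (i) go back to Opial [14]. Describing limits by comparison of distances is the idea behind Lim's $\Delta$-convergence [11]. The first assertion of Corollary 3.2 is Browder's demiclosedness principle [4]. The passage from $\liminf r_n=0$ to $r_n\to0$ is a familiar device from gradient methods (cf. [1]).

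## 4. The Strong Convergence

We need a variant of Xu's lemma [21] that does not presuppose boundedness.

**Lemma 4.1.** *Let $s_n,\sigma_n\ge0$, $\mu_n\in[0,1]$, and $b_n\in\mathbb R$ satisfy*
$$s_{n+1}\le(1+\sigma_n)(1-\mu_n)s_n+\mu_nb_n.$$
*If $\sum\sigma_n<\infty$, $\sum\mu_n=\infty$, and $\limsup b_n\le0$, then $s_n\to0$.*

*Proof.* Put $t_n=s_n/\pi_n$, with $\pi_n\ge1$ as in Lemma 2.1, and fix $\varepsilon>0$. For large $n$ we have $b_n\le\varepsilon$, and hence $t_{n+1}-\varepsilon\le(1-\mu_n)(t_n-\varepsilon)$. Iterating and using $\sum\mu_n=\infty$ gives $\limsup t_n\le\varepsilon$. Thus $t_n\to0$. Since $\{\pi_n\}$ is bounded, $s_n\to0$. $\square$

Given $x_0,u\in H$, the Halpern iteration of the DRA reads
$$\begin{cases}
y_n=J_{\gamma B}(x_n+e_n),\\
z_n=J_{\gamma A}(2y_n-x_n-e_n),\\
x_{n+1}=\lambda_nu+(1-\lambda_n)(z_n-y_n+x_n+e_n).
\end{cases} \tag{4.1}$$

**Theorem 4.2.** *Let $A,B$ be maximally monotone with $\operatorname{zer}(A+B)\neq\emptyset$, and let $\gamma>0$. Let $\lambda_n\in(0,1)$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Suppose that (4.1) and (1.2) hold, where $\eta_n\ge0$ and*
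$$\sum_{n=0}^\infty\max\Big\{\eta_n^2-\frac{\lambda_n}{16},\,0\Big\}<\infty. \tag{4.2}$$
*Put $\bar x=P_\Omega u$, so that $J_{\gamma B}\bar x$ solves (1.1). Then:*

(i) $x_n\to\bar x$;

(ii) $y_n-z_n\to0$;

(iii) $y_n\to J_{\gamma B}\bar x$;

(iv) $z_n\to J_{\gamma B}\bar x$.

*Proof.* (i) By (4.2), $\eta_n\to0$, so we may assume that $\eta_n\le\frac12$ for all $n$. Put
$$\tilde x_n=T(x_n+e_n),\qquad s_n=\|x_n-\bar x\|^2,\qquad d=\|u-\bar x\|,\qquad c_n=\|\tilde x_n-u\|^2+\frac{\|Sx_n\|^2}{2\lambda_n}.$$
Since $x_{n+1}=\lambda_nu+(1-\lambda_n)\tilde x_n$, expanding the square and using (3.3) gives
$$\begin{aligned}
s_{n+1}&=\lambda_nd^2+(1-\lambda_n)\|\tilde x_n-\bar x\|^2-\lambda_n(1-\lambda_n)\|\tilde x_n-u\|^2\\
&\le(1-\lambda_n)(1+8\eta_n^2)s_n+\lambda_n\big[d^2-(1-\lambda_n)c_n\big].
\end{aligned} \tag{4.3}$$

We claim that $\liminf c_n\ge d^2$. Consider a subsequence along which $c_n\to c<\infty$. Along it, $\{\tilde x_n\}$ is bounded and $\|Sx_n\|^2\le2\lambda_nc_n\to0$, so $\tilde x_n-x_n\to0$ by (3.2). Along a further subsequence, $\tilde x_n$ and $x_n$ have a common weak limit $p$, and $p\in\Omega$ by Corollary 3.2. Weak lower semicontinuity of the norm gives $c\ge\|p-u\|^2\ge d^2$, which proves the claim.

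Consequently, $b_n=2[d^2-(1-\lambda_n)c_n]$ satisfies $\limsup b_n\le0$. The numbers $\sigma_n=\max\{8\eta_n^2-\lambda_n/2,0\}$ are summable by (4.2), and
$$(1-\lambda_n)(1+8\eta_n^2)\le(1-\lambda_n)\big(1+\tfrac{\lambda_n}2+\sigma_n\big)\le(1+\sigma_n)\big(1-\tfrac{\lambda_n}2\big).$$
So Lemma 4.1 applies to (4.3) with $\mu_n=\lambda_n/2$, and $s_n\to0$.

(ii)-(iv) By (i), $Sx_n\to S\bar x=0$, so $e_n\to0$ by (3.2). Thus $x_n+e_n\to\bar x$. Continuity gives $y_n\to J_{\gamma B}\bar x$ and $y_n-z_n=S(x_n+e_n)\to0$, and therefore $z_n\to J_{\gamma B}\bar x$. $\square$

**Remark 4.3.** Each of the conditions $\sum\eta_n^2<\infty$ and $\eta_n^2/\lambda_n\to0$ implies (4.2). Hence Theorem 4.2 contains both [20, Theorem 4.3] and [20, Theorem 4.4]. It also allows $\eta_n=\sqrt{\lambda_n}/4$, which satisfies neither condition.

Dividing the squared residual by $\lambda_n$ is an idea already used in [20]. Here we also keep the term $\|\tilde x_n-u\|^2$. This makes $c_n$ a quadratic penalty function for the problem of projecting $u$ onto $\Omega$, and the claim becomes the usual lower bound for penalty methods. As a result, neither the boundedness lemmas of [20] nor its proof that $\limsup b_n$ is finite is needed.

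## 5. Applications

Let $C,D\subset H$ be closed convex sets with $C\cap D\ne\emptyset$, and consider the problem
$$\text{find } x\in C\cap D. \tag{5.1}$$
The normal cone operators $A=N_C$ and $B=N_D$ are maximally monotone, with resolvents $P_C$ and $P_D$. The domain of $N_C+N_D$ is $C\cap D$, and every nonempty normal cone contains $0$. Hence $\operatorname{zer}(N_C+N_D)=C\cap D$. Theorems 3.4 and 4.2 therefore give the following result, which contains [20, Theorems 5.2, 5.4 and 5.5].

**Theorem 5.1.** *Let $C,D$ be as above and $T=P_C(2P_D-I)+I-P_D$. In (3.4) and (4.1), take $J_{\gamma A}=P_C$ and $J_{\gamma B}=P_D$, and assume (1.2).*

(i) *If $\{\alpha_n\}$ and $\{\eta_n\}$ are as in Theorem 3.4, then the sequences (3.4) satisfy $x_n\rightharpoonup x$ for some $x\in\operatorname{Fix}T$ and $y_n-z_n\to0$. Both $\{y_n\}$ and $\{z_n\}$ converge weakly to $P_Dx\in C\cap D$.*

(ii) *If $\{\lambda_n\}$ and $\{\eta_n\}$ are as in Theorem 4.2, then the sequences (4.1) satisfy $x_n\to\bar x=P_{\operatorname{Fix}T}u$ and $y_n-z_n\to0$. Both $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_D\bar x\in C\cap D$.*

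**Remark 5.2.** By an example of Bùi, Luo and Wang [5], weak convergence in (i) cannot be replaced by strong convergence, even when $e_n=0$ and $\alpha_n=1$.

## References

[1] Ya.I. Alber, A.N. Iusem, M.V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Math. Program. 81 (1998) 23-35.

[2] H.H. Bauschke, New demiclosedness principles for (firmly) nonexpansive operators, in: Computational and Analytical Mathematics, Springer, New York, 2013; arXiv:1103.0991.

[3] H.H. Bauschke, W.M. Moursi, On the Douglas-Rachford algorithm, Math. Program. 164 (2017) 263-284.

[4] F.E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, Bull. Amer. Math. Soc. 74 (1968) 660-665.

[5] M.N. Bùi, H. Luo, X. Wang, The Douglas-Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

[6] P.L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, Optimization 53 (2004) 475-504.

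[7] P.L. Combettes, The geometry of monotone operator splitting methods, Acta Numer. 33 (2024) 487-632.

[8] J. Douglas, H.H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, Trans. Amer. Math. Soc. 82 (1956) 421-439.

[9] J. Eckstein, D.P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992) 293-318.

[10] D. Han, B. He, A new accuracy criterion for approximate proximal point algorithms, J. Math. Anal. Appl. 263 (2001) 343-354.

[11] T.C. Lim, Remarks on some fixed point theorems, Proc. Amer. Math. Soc. 60 (1976) 179-182.

[12] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964-979.

[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341-346.

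[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591-597.

[15] B.T. Polyak, Introduction to Optimization, Optimization Software, New York, 1987.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877-898.

[17] B.F. Svaiter, On weak convergence of the Douglas-Rachford method, SIAM J. Control Optim. 49 (2011) 280-287.

[18] B.F. Svaiter, A simplified proof of weak convergence in Douglas-Rachford method to a solution of the underlying inclusion problem, arXiv:1809.00967, 2018.

[19] C. Tian, F. Wang, The contraction-proximal point algorithm with square-summable errors, Fixed Point Theory Appl. 2013 (2013) 1-10.

[20] Y. Wang, F. Wang, The Douglas-Rachford algorithm with new error sequences for an inclusion problem, J. Nonlinear Funct. Anal. 2022 (2022) 31.

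[21] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240-256.
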